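\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oM}{\overline{M}}
\newcommand{\uM}{\underline{M}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title[Poissonian intervention in assembly networks]{Poissonian intervention in assembly networks: optimal barriers in a general L\'evy model}
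\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ stocks that are linked by the order constraints of an acyclic network and driven by one L\'evy process with jumps of either sign. They can be adjusted, at proportional cost, only when individual or shared Poisson clocks ring. The running cost is convex and coercive, has polynomial growth matched by a moment of the process, and is additively separable once the ranking of the stocks is fixed, as in assembly inventory systems. We prove that the discounted problem is solved by a max--min rule with finitely many constant barriers, determined by equations in one real variable. The separability is necessary for this to hold for all processes, clocks and prices. For the replenishment of a serial network with lead times, under independent clocks or continuous review, the optimal barriers are given by an explicit Wiener--Hopf recursion. With negative drift and a moment condition, this extends to the long-run average cost. The same recursion solves discounted assembly systems with identical suppliers and no lead times.

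\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05
\end{abstract}

\maketitle

\section{Introduction}

The manager of a stock can seldom act at an arbitrary moment, because a supplier has to be available or a vehicle has to arrive. Poissonian intervention, introduced by Wang \cite{Wang} and Dupuis and Wang \cite{DW}, models this by allowing action only at the arrivals of an independent Poisson process.

For one stock with a convex running cost $f$, a unit price $C$ and a discount rate $q$, the solution is simple. Noba and Yamazaki \cite{NY} proved, for L\'evy processes with two-sided jumps, that it is optimal to raise the stock to a fixed level at every opportunity. If $U^b$ is the process so controlled with level $b$, the best level solves
\begin{equation}\label{NYeq}
\E_b\Big[\int_0^\infty e^{-qt}f'(U^b_t)\diff t\Big]+C=0 .
\end{equation}
This extends the spectrally one-sided result of \cite{PYB} and has the same form as the solution under continuous review \cite{NY0}. Models with two directions of control or two supply modes have been solved for diffusions \cite{Saarinen} and for spectrally one-sided processes \cite{PYZ,YZ}. In each of these papers a single stock is controlled.

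Random availability raises a further question when several supplies have to be coordinated. If a product needs two components, the quantity of one that is worth buying depends on the stock of the other, and the state becomes multidimensional. Optimal strategies in several dimensions are usually described by unknown hypersurfaces; see \cite{DF} for the difficulties in singular control. Inventory theory has two well-known exceptions. Clark and Scarf \cite{CS} solved serial systems, whose optimal levels obey a one-dimensional recursion \cite{CZ,FZ}. Rosling \cite{Rosling} reduced assembly systems to serial ones by ordering the components according to their lead times.

Neither result settles the Poissonian L\'evy model. With independent clocks, no component is known in advance to be the slowest. For the related discrete-time model with supply disruptions, DeCroix \cite{DeCroix} obtained a partial reduction, conditions under which a state-dependent base-stock policy is optimal, and a heuristic. Upward movements, which represent returns, cause difficulty even in serial systems. DeCroix, Song and Zipkin \cite{DSZ} showed that echelon base-stock policies remain optimal there and can be evaluated. They found no simple way to compute the optimal levels, and proposed near-optimal ones.

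This paper treats both features. One L\'evy process drives all the nodes of an acyclic network. The running cost is convex, coercive, of polynomial growth, and separable once the ranking of the stocks is fixed. The process is only required to have the corresponding moment. The results are the following.

\begin{enumerate}
\item For every network, every finite family of Poisson clocks and all nonnegative proportional prices, in one or both directions, the discounted problem has an optimal strategy with \emph{finitely many parameters} (Theorem \ref{main}). When clock $m$ rings in state $y$, it moves stock $j$ to
\[
\max_{A}\ \min\Big\{b^*_{m,j}(A),\ \min_{i\in A}y_i\Big\},
\]
where $A$ runs over the sets of nodes that contain all their suppliers. The constants are read off a system of equations in one real variable. The separability assumption cannot be weakened (Proposition \ref{converse}).
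\item For the replenishment of a serial network with independent clocks, the barriers are the roots of explicit monotone functions, of which \eqref{NYeq} is the first (Theorem \ref{serial}). Here we allow lead times and continuously reviewed stages, provided that a continuously reviewed stage feeding a Poissonian one has a positive lead time. If the process has negative mean and its supremum has the required moment, the same recursion solves the average cost problem (Theorem \ref{average}). This answers the continuous-time version of the computational question in \cite{DSZ}.
\item A discounted assembly system with tiers of identical suppliers and no lead times has the same barriers as a serial system whose stages are the \emph{order statistics} of the stocks. It is therefore solved by the same recursion (Theorem \ref{tiers}).
\end{enumerate}

The proofs cut a strategy into horizontal layers and optimize each layer separately. This idea is the single-unit decomposition of inventory theory \cite{Axsater,MT}, which has also been applied to assembly systems \cite{CM}, and it underlies the link between singular control and switching \cite{GT}. To show that the optimal layers fit together, we use the lattice arguments of Topkis \cite{Topkis} and Lov\'asz \cite{Lovasz}; see \cite{Bach} for their use in static problems. The explicit formulas rely on representing stopping rewards through the running infimum \cite{BEK,BL,Sexton}, and on a factorization for Poisson observations \cite{AI,BM}. For a single stock, the effect of returns was absorbed into the cost function in \cite{FK}.

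Section \ref{sec_problem} states the problem. Section \ref{sec_barrier} introduces barrier strategies and the layer decomposition, and Section \ref{sec_opt} proves optimality. Sections \ref{sec_serial} and \ref{sec_tiers} contain the explicit solutions, and Section \ref{sec_conclusion} concludes. Several proofs are given in the appendix. We write $g'$ for the right derivative, $\overline X$ and $\underline X$ for the running supremum and infimum of $X$, and $e_r$ for an independent exponential time of rate $r$, with $e_\infty=0$. The letter $K$ denotes a constant that may change from line to line.

\section{Problem}\label{sec_problem}

Let $X$ be a real L\'evy process with $X_0=0$. The network has nodes $V=\{1,\dots,N\}$ and a set $E$ of pairs $(i,j)$ with $i<j$. The pair $(i,j)$ means that $j$ supplies $i$. The state space is the cone
\[
\D:=\{y\in\R^N: y_i\le y_j\text{ for all }(i,j)\in E\}.
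\]
We write $\one_A$ for the indicator vector of $A\subset V$, and $\one:=\one_V$.

There are finitely many Poisson clocks, independent of each other and of $X$. Clock $m$ has rate $\eta_m\in(0,\infty)$, and $\eta:=\sum_m\eta_m$. Let $T(1)<T(2)<\cdots$ be the merged arrival times, $T(0):=0$, and let $\mu_k$ be the clock that rings at $T(k)$. The filtration $(\mathcal F_t)$ is the usual augmentation of the one generated by $X$ and the clocks. When clock $m$ rings, the state can be moved by $\xi\in\R^N$ at the cost
\[
c_m(\xi):=\sum_{j\in V}\big(C^+_{m,j}\xi_j^++C^-_{m,j}\xi_j^-\big),\qquad C^\pm_{m,j}\in[0,\infty],\quad \infty\cdot0:=0 .
\]
An infinite price forbids a move. Thus a clock may serve one node or several, in one direction or both, and a node may be served by several clocks at different prices.

A strategy $\pi$ from $y\in\D$ is a sequence of $\mathcal F_{T(k)}$-measurable vectors $\xi_k$ such that
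\[
Z_t:=y+\sum_{k\ge1:\,T(k)\le t}\xi_k\in\D,\qquad t\ge0 .
\]
The controlled process is $U_t:=Z_t+X_t\one$, which also lies in $\D$. For $q>0$ we minimize
\[
v_\pi(y):=\E\Big[\int_0^\infty e^{-qt}f(U_t)\diff t+\sum_{k\ge1}e^{-qT(k)}c_{\mu_k}(\xi_k)\Big],
\]
and we put $v(y):=\inf_\pi v_\pi(y)$.

A \emph{chamber} is a subset of $\D$ of the form $\{y\in\R^N:y_{j_1}\le\dots\le y_{j_N}\}$, where $(j_1,\dots,j_N)$ is a permutation of $V$. Every point of $\D$ lies in a chamber, as one sees by breaking ties according to the labels of the nodes.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The function $f:\D\to[0,\infty)$ is continuous and convex, and $f(y)\to\infty$ as $|y|\to\infty$.
\item For some $p\ge1$ we have $f(y)\le K(1+|y|^p)$ and $\E|X_1|^p<\infty$.
\item On each chamber, $f(y)=\sum_j\phi_j(y_j)$ for some functions $\phi_j:\R\to\R$, which may depend on the chamber.
\end{enumerate}
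\end{assumption}

This assumption is in force unless stated otherwise. By \cite[Theorem 25.18]{Sato} and Minkowski's inequality,
\begin{equation}\label{moment}
\E\Big[\sup_{s\le t}|X_s|^p\Big]\le K(1+t)^p .
\end{equation}

\begin{remark}\label{rem_examples}
In an assembly system the network is a tree whose root $1$ is the finished product, and $-X$ is demand net of returns. The coordinate $y_j$ is the echelon stock: all units of item $j$ in the system, loose or built into other items, less the backlog. With echelon holding rates $h_j>0$ and backlog rate $\beta>0$, the standard cost is
\begin{equation}\label{standard}
f(y)=\sum_jh_jy_j+\Big(\beta+\sum_jh_j\Big)\Big(\min_jy_j\Big)^- ,
\end{equation}
and the assumption only asks that $\E|X_1|<\infty$. More generally, convexity and (3) hold for sums of convex functions of single coordinates, nonnegative multiples of $(y_i-y_j)^+$, convex nonincreasing functions of minima, and convex nondecreasing functions of maxima.
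\end{remark}

\begin{remark}\label{rem_price}
If stock $j$ can only be raised, always at the same price $C\in\R$, integration by parts replaces this price by the running cost $qCy_j$, up to a constant. For $N=1$, coercivity of $f(y)+qCy$ is the condition $f'(-\infty)<-qC<f'(\infty)$ of \cite{NY}. The problem of \cite{NY} is thus the case of one node and one clock.
\end{remark}

\section{Periodic barrier strategies on a network}\label{sec_barrier}

Let $\A:=\{A\subset V:\one_A\in\D\}$ be the family of sets that contain the suppliers of all their members. It is closed under unions and intersections. For $y\in\D$ and $\ell\in\R$, the level set
\[
A_\ell(y):=\{j:y_j>\ell\}
\]
belongs to $\A$. Put $y_A:=\min_{i\in A}y_i$, with $y_\varnothing:=\infty$.

A \emph{barrier family} $b$ consists of numbers $b_{m,j}(A)\in[-\infty,\infty]$, $A\in\A$, that are nondecreasing in $A$ and satisfy
\[
b_{m,i}(A)\le b_{m,j}(A)\ \text{ for }(i,j)\in E,\qquad b_{m,j}(\varnothing)<\infty,\qquad b_{m,j}(V)>-\infty .
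\]
Define
\begin{equation}\label{Gamma}
\Gamma_m(y)_j:=\max_{A\in\A}\ \min\{b_{m,j}(A),y_A\}.
\end{equation}
This number lies between $b_{m,j}(V)\wedge\min_iy_i$ and $b_{m,j}(\varnothing)\vee\max_iy_i$, and $\Gamma_m$ maps $\D$ into $\D$. The \emph{periodic barrier strategy} $\pi^b$ applies $\Gamma_m$ to the state whenever clock $m$ rings. By the bounds just given, it satisfies
\begin{equation}\label{Zbound}
|Z_t|\le K\Big(1+|y|+\sup_{s\le t}|X_s|\Big).
\end{equation}
For $N=1$, the map $\Gamma_m$ is the projection onto the interval $[b_{m,1}(\varnothing),b_{m,1}(V)]$. In general, $y_A>\ell$ holds exactly when $A\subset A_\ell(y)$, so monotonicity in $A$ gives
\begin{equation}\label{levels}
A_\ell(\Gamma_m(y))=\{j:\ell<b_{m,j}(A_\ell(y))\}.
\end{equation}
Hence a barrier strategy acts on each level set separately.

The running cost can be cut up in the same way. Define
\[
F(A,x):=\lim_{\varepsilon\downarrow0}\frac{f(x\one+\varepsilon\one_A)-f(x\one)}{\varepsilon},\qquad A\in\A,\ x\in\R .
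\]
Let $\cP$ denote the Borel functions on $\A\times\R$, or on $\R$, that are bounded in absolute value by a multiple of $1+|x|^p$. We call $G:\A\times\R\to\R$ \emph{submodular} if
\begin{equation}\label{submod}
G(A\cap A',x)+G(A\cup A',x')\le G(A,x)+G(A',x')\qquad\text{for }A,A'\in\A,\ x'\le x .
\end{equation}
The next lemma is proved in Appendix \ref{app_F}.

\begin{lemma}\label{lem_F}
\begin{enumerate}
\item[(i)] The function $F$ belongs to $\cP$ and is submodular. In particular, $F(A,\cdot)-F(A',\cdot)$ is nondecreasing when $A'\subset A$.
\item[(ii)] For $y,z\in\D$,
\[
f(y)-f(z)=\int_\R\big[F(A_\ell(y),\ell)-F(A_\ell(z),\ell)\big]\diff\ell ,
\]
and the integral of the absolute value of the integrand is at most $K(1+f(y)+f(z))$.
\item[(iii)] We have $\lim_{x\to\infty}F(A,x)>0$ for $A\ne\varnothing$, and $\lim_{x\to-\infty}[F(A,x)-F(V,x)]>0$ for $A\ne V$.
\end{enumerate}
\end{lemma}

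A \emph{layer strategy} from $A\in\A$ is an adapted $\A$-valued process $\alpha$ with $\alpha_0=A$ that is constant on each interval $[T(k),T(k+1))$. Its cost at position $x$ is
\[
J(\alpha,x):=\E\Big[\int_0^\infty e^{-qt}F(\alpha_t,x+X_t)\diff t+\sum_{k\ge1}e^{-qT(k)}c_{\mu_k}\big(\one_{\alpha_{T(k)}}-\one_{\alpha_{T(k-1)}}\big)\Big].
\]
In inventory terms, $\alpha_t$ is the set of items already obtained for one marginal unit of demand. Write $J(A,x)$ for the cost of the constant layer strategy $A$, and $v_0(y)<\infty$ for the cost of never intervening.

\begin{proposition}\label{prop_layers}
If $v_\pi(y)<\infty$, then
\begin{equation}\label{decomp}
v_\pi(y)=v_0(y)+\int_\R\big[J(A_\ell(Z),\ell)-J(A_\ell(y),\ell)\big]\diff\ell ,
\end{equation}
and the integral converges absolutely.
\end{proposition}

\begin{proof}
Lemma \ref{lem_F}(ii), after a shift of the variable of integration by $X_t$, gives
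\[
f(U_t)-f(y+X_t\one)=\int_\R\big[F(A_\ell(Z_t),\ell+X_t)-F(A_\ell(y),\ell+X_t)\big]\diff\ell .
\]
Looking at one coordinate at a time, we also have
\[
c_m(z'-z)=\int_\R c_m\big(\one_{A_\ell(z')}-\one_{A_\ell(z)}\big)\diff\ell .
\]
Insert both identities in the definition of $v_\pi$. Fubini's theorem applies because of the bound in Lemma \ref{lem_F}(ii) and because $c_m\ge0$.
\end{proof}

\section{The optimal barriers}\label{sec_opt}

Let $w(A,x)$ be the infimum of $J(\alpha,x)$ over the layer strategies from $A$. For $G\in\cP$ and $r>0$, set
\begin{align*}
\cR_rG(A,x)&:=\E\Big[\int_0^\infty e^{-rt}G(A,x+X_t)\diff t\Big],\\
\cM_mG(A,x)&:=\min_{B\in\A}\big\{c_m(\one_B-\one_A)+G(B,x)\big\},\\
\cS G&:=\cR_{q+\eta}\Big(F+\sum_m\eta_m\cM_mG\Big).
\end{align*}
The following is the dynamic programming principle for one layer; see Appendix \ref{app_w} for the proof.

\begin{lemma}\label{lem_w}
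The function $w$ is the pointwise limit of $\cS^n0$, and it is the unique solution in $\cP$ of
\begin{equation}\label{system}
w=\cR_q\Big(F+\sum_m\eta_m(\cM_mw-w)\Big).
\end{equation}
A layer strategy attains $w(A,x)$ if, for every $k$, the set $\alpha_{T(k)}$ a.s.\ attains the minimum in $\cM_{\mu_k}w(\alpha_{T(k-1)},x+X_{T(k)})$.
\end{lemma}

Minimizing in \eqref{decomp} for each $\ell$ gives a lower bound for $v$. To attain it, we need optimal layers that remain nested, so that they are the level sets of one vector. This is provided by the next lemma.

\begin{lemma}\label{lem_mono}
\begin{enumerate}
\item[(i)] Among the sets attaining the minimum in $\cM_mw(A,x)$ there is a smallest one, $B_m(A,x)$. If $A\subset A'$ and $x'\le x$, then $B_m(A,x)\subset B_m(A',x')$.
\item[(ii)] For all large $x$, we have $B_m(\varnothing,x)=\varnothing$ and $B_m(V,-x)=V$.
\end{enumerate}
\end{lemma}

\begin{proof}
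(i) Write $c(A,B):=c_m(\one_B-\one_A)$. This is a sum over the nodes of functions on $\{0,1\}^2$ that vanish on the diagonal and are nonnegative off it. Therefore
\[
c(A\cap A',B\cap B')+c(A\cup A',B\cup B')\le c(A,B)+c(A',B').
\]
Let $G$ be submodular and $x'\le x$. Let $B$ and $B'$ attain the minima in $\cM_mG(A,x)$ and $\cM_mG(A',x')$. Adding \eqref{submod} for the pair $B,B'$ to the last inequality gives
\begin{equation}\label{chain}
\begin{aligned}
&\cM_mG(A\cap A',x)+\cM_mG(A\cup A',x')\\
&\quad\le \big[c(A\cap A',B\cap B')+G(B\cap B',x)\big]+\big[c(A\cup A',B\cup B')+G(B\cup B',x')\big]\\
&\quad\le\cM_mG(A,x)+\cM_mG(A',x').
\end{aligned}
\end{equation}
So $\cM_m$ preserves submodularity. The same holds for shifts in $x$, positive mixtures and pointwise limits. By Lemmas \ref{lem_F}(i) and \ref{lem_w}, $w$ is submodular.

Now take $G=w$ and $A\subset A'$. The two ends of \eqref{chain} are then equal and finite, so $B\cap B'$ is a minimizer for $(A,x)$. With $(A',x')=(A,x)$, this shows that the minimizers are closed under intersection, and a smallest one exists. With $B=B_m(A,x)$ and $B'=B_m(A',x')$, it shows that $B\subset B'$.

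(ii) We have $F(\varnothing,\cdot)=0$, and hence $w(\varnothing,\cdot)\le0$. By Lemma \ref{lem_F}, the function $\underline F:=\min_AF(A,\cdot)$ is nonpositive, nondecreasing and zero for large arguments. No move is possible before $T(1)$. For $B\ne\varnothing$, monotone convergence therefore gives
\[
w(B,x)\ge\cR_{q+\eta}F(B,x)+\cR_q\underline F(x)\longrightarrow\frac{F(B,\infty)}{q+\eta}>0\qquad\text{as }x\to\infty .
\]
Since prices are nonnegative, $\varnothing$ is the only minimizer in $\cM_mw(\varnothing,x)$ for large $x$. Replacing $F$ by $F-F(V,\cdot)$ changes $w$ by a function of $x$ alone. The same argument, with $V$ in place of $\varnothing$ and $x\to-\infty$, then proves the second claim.
\end{proof}

Our candidate barriers are
\begin{equation}\label{bstar}
b^*_{m,j}(A):=\sup\{x\in\R:j\in B_m(A,x)\},\qquad\sup\varnothing:=-\infty .
\end{equation}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, $b^*$ is a barrier family, and $\pi^{b^*}$ is optimal for every initial state $y\in\D$. Moreover,
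\[
v(y)=v_0(y)+\int_\R\big[w(A_\ell(y),\ell)-J(A_\ell(y),\ell)\big]\diff\ell .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem_mono} and the fact that $B_m(A,x)\in\A$ show that $b^*$ is a barrier family. Since $B_m(A,x)$ decreases in $x$, it equals $\{j:x<b^*_{m,j}(A)\}$ unless $x$ is one of the finitely many barriers. Outside this finite set, \eqref{levels} reads
\begin{equation}\label{greedy}
A_x(\Gamma_m(u))=B_m(A_x(u),x),\qquad u\in\D .
\end{equation}

We first check that $\pi^{b^*}$ has finite cost. A minimizer in $\cM_mw$ never uses an infinite price. If $\Gamma_m$ moved a coordinate in a forbidden direction, it would do so for a whole interval of levels, contrary to \eqref{greedy}. Thus $c_{\mu_k}(\xi_k)\le K|\xi_k|$, and finiteness follows from \eqref{moment} and \eqref{Zbound}.

Let $Z^*$ correspond to $\pi^{b^*}$. By Fubini's theorem, for almost every $\ell$ it is almost sure that no point $\ell+X_{T(k)}$ is a barrier. For such $\ell$, apply \eqref{greedy} with $x=\ell+X_{T(k)}$ and $u=Z^*_{T(k-1)}+X_{T(k)}\one$. This gives
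\[
A_\ell(Z^*_{T(k)})=B_{\mu_k}\big(A_\ell(Z^*_{T(k-1)}),\ell+X_{T(k)}\big),\qquad k\ge1 .
\]
By Lemma \ref{lem_w}, $J(A_\ell(Z^*),\ell)=w(A_\ell(y),\ell)$ for almost every $\ell$. Every other strategy satisfies $J(A_\ell(Z),\ell)\ge w(A_\ell(y),\ell)$ for all $\ell$. Proposition \ref{prop_layers} completes the proof.
\end{proof}

\begin{remark}
The system \eqref{system} has $|\A|$ unknown functions of one variable. If $k$ directed paths cover the nodes, then $|\A|\le(N+1)^k$. For the cost \eqref{standard}, $F$ is bounded, and $\cS$ is a contraction in the supremum norm with constant $\eta/(q+\eta)$.
\end{remark}

Among the costs satisfying Assumption \ref{ass}(1)--(2), condition (3) is exactly what the theorem needs.

\begin{proposition}\label{converse}
Let $f$ satisfy Assumption \ref{ass}(1). Suppose that, for $X\equiv0$, one clock and every choice of prices, some periodic barrier strategy is optimal for all initial states. Then $f$ satisfies Assumption \ref{ass}(3).
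\end{proposition}

\begin{proof}
Allow only increases of coordinate $j$, at price $C\ge0$. The cost of a strategy is then
\[
\E\int_0^\infty e^{-qt}\big[f(U_t)+qC(U^j_t-y_j)\big]\diff t .
\]
Hence the first move of an optimal strategy minimizes $f(y+s\one_{\{j\}})+qCs$ over feasible $s\ge0$. Let $y$ be interior to a chamber, and let $\partial_j^\pm f$ be the one-sided partial derivatives. The optimal map $\Gamma$ must raise $y_j$ if $\partial_j^+f(y)<-qC$, and must not raise it if $\partial_j^+f(y)>-qC$. By \eqref{levels}, whether $\Gamma(y)_j>y_j$ depends only on $y_j$ and the chamber. As $C$ is arbitrary, $\partial_j^+f\wedge0$ is a function of $y_j$ alone in the open chamber.

Similarly, by \eqref{Gamma}, whether $\Gamma(y)_j<y_j$ depends only on $y_j$ and the chamber. Allowing only decreases of coordinate $j$, we find that $\partial_j^-f\vee0$ is a function of $y_j$ alone. Call the sum of the two functions $\psi_j(y_j)$. It equals $\partial_jf$ at almost every point of each segment in direction $j$. Thus $f(y)-\sum_j\int_0^{y_j}\psi_j(s)\diff s$ is locally constant in the open chamber. By connectedness and continuity, it is constant on the chamber.
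\end{proof}

\section{Explicit barriers in serial networks}\label{sec_serial}

In this section $E=\{(j,j+1):1\le j<N\}$. There is one chamber, so $f(y)=\sum_jf_j(y_j)$ with convex $f_j$. Lemma \ref{lem_F}(iii) becomes
\begin{equation}\label{slopes}
\sum_{j\le k}f_j'(-\infty)<0<\sum_{j\ge k}f_j'(\infty),\qquad 1\le k\le N .
\end{equation}
Stocks can only be raised, and each stage has its own independent clock. We extend the model in two ways. Stage $j$ has a rate $\eta_j\in(0,\infty]$, and its set of opportunities $\cT_j$ is $[0,\infty)$ if $\eta_j=\infty$. Goods released to stage $j$ arrive after a lead time $L_j\ge0$.

A strategy is now a family of adapted, nondecreasing, right-continuous processes $Z^j$, with $Z^j_t=y_j$ for $t<0$, such that
\[
Z^j_t\le Z^{j+1}_{t-L_{j+1}},\qquad 1\le j<N .
\]
If $\eta_j<\infty$, then $Z^j$ changes only by jumps at points of $\cT_j$. The controlled process is $U^j_t:=X_t+Z^j_{t-L_j}$. It takes values in $\D$, and its cost is
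\[
v_\pi(y):=\E\int_0^\infty e^{-qt}f(U_t)\diff t .
\]
As in Remark \ref{rem_price}, a price $C_j$ paid on release is covered by adding $qe^{qL_j}C_jx$ to $f_j(x)$, provided that $f$ remains coercive.

\begin{assumption}\label{ass_lead}
If $\eta_j<\infty$ and $\eta_{j+1}=\infty$, then $L_{j+1}>0$.
\end{assumption}

Without this condition, stage $j+1$ could wait for clock $j$ to ring and obtain goods at that same instant.

For $b\in[-\infty,\infty]^N$ with $b_N<\infty$, the barrier strategy $\pi^b$ is
\begin{equation}\label{serialZ}
Z^j_t:=y_j\vee\sup_{s\in\cT_j\cap[0,t]}\min\big\{b_j-X_s,\ Z^{j+1}_{s-L_{j+1}}\big\},
\end{equation}
where the second term in the minimum is omitted for $j=N$. At each opportunity it raises $X+Z^j$ towards $b_j$, as far as the upstream stock permits. We denote its cost by $v_b$.

\subsection{Discounted cost}
Take random variables, independent of each other and of everything else, with laws
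\[
\oM\sim\overline X_{e_q},\quad\uM\sim\underline X_{e_q},\quad S_j\sim\overline X_{e_{q+\eta_j}},\quad I_j\sim\underline X_{e_{q+\eta_j}},\quad Y_j\sim X_{L_j}.
\]
Put $D_j:=Y_j+I_j$ and $\kappa_j:=\eta_j/(q+\eta_j)$, with $\kappa_j:=1$ if $\eta_j=\infty$. Given $b$, define $\varphi_0:=0$ and
\begin{equation}\label{recursion}
\begin{aligned}
\rho_j(x)&:=e^{-qL_j}\,\E\big[f_j'(x+D_j+\oM)+\varphi_{j-1}(x+D_j)\big],\\
\varphi_j(x)&:=\kappa_j\,\E\big[\rho_j(x+S_j)1_{\{x+S_j<b_j\}}\big].
\end{aligned}
\end{equation}
These functions belong to $\cP$. Since $\rho_j$ involves only $b_1,\dots,b_{j-1}$, we may choose the barriers in turn:
\begin{equation}\label{serialb}
b^*_j:=\inf\{x\in\R:\rho_j(x)\ge0\},\qquad j=1,\dots,N ,
\end{equation}
with $\inf\varnothing:=\infty$. For this choice, induction shows that $\rho_j$ is nondecreasing and right-continuous, and that $\varphi_j(x)=\kappa_j\E[\rho_j(x+S_j)\wedge0]$.

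\begin{theorem}\label{serial}
Let Assumptions \ref{ass} and \ref{ass_lead} hold, and put $y_{N+1}:=\infty$. For every $b$ with $b_N<\infty$,
\begin{equation}\label{serialv}
q\,v_b(y)=\sum_{j=1}^N\Big(\E f_j(y_j+X_{e_q})+\int_{y_j}^{y_{j+1}}\E\varphi_j(\ell+\uM)\diff\ell\Big).
\end{equation}
Moreover, $b^*_N<\infty$, and $\pi^{b^*}$ is optimal for every $y\in\D$.
\end{theorem}

For $\psi\in\cP$, write $\cE\psi(x):=q^{-1}\E\psi(x+\uM)$ and adopt the convention $\psi(\infty):=0$ inside the integrals below. The observed minimum is
\[
H_j[s,t]:=\inf\{X_u:u\in\cT_j\cap[s,t]\}.
\]
The following identities are proved in Appendix \ref{app_WH}.

\begin{lemma}\label{lem_WH}
For $\psi\in\cP$ and $x\in\R$,
\begin{align}
\E\int_0^\infty e^{-qt}\psi\big(x+I_j+(H_j[0,t]\wedge0)\big)\diff t&=\cE\psi(x),\label{WHa}\\
\E\int_0^\infty e^{-qt}\psi\big(x+H_j[0,t]\big)\diff t&=\kappa_j\,\E[\cE\psi(x+S_j)].\label{WHb}
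\end{align}
\end{lemma}

Consider a layer that still has to pass through the stages $k,\dots,1$. A \emph{schedule} is a family of stopping times $\tau_j$, $j\le k$, with values in $\cT_j\cup\{\infty\}$, such that
\[
\tau_j\ge\sigma_j,\qquad\text{where }\sigma_k:=0\text{ and }\sigma_{j-1}:=\tau_j+L_j .
\]
Its cost at position $x$ is $a_1+\dots+a_k$, where
\[
a_j:=\E\int_{\sigma_{j-1}}^\infty e^{-qt}f_j'(x+X_t)\diff t .
\]

\begin{proposition}\label{prop_schedule}
For every $b$, the schedule
\begin{equation}\label{threshold}
\tau_j=\inf\{t\in\cT_j:t\ge\sigma_j,\ x+X_t<b_j\},\qquad j=k,\dots,1,
\end{equation}
has cost $\cE\varphi_k(x)$. For $b=b^*$, no schedule has a smaller cost.
\end{proposition}

\begin{proof}
Take any schedule. If $\eta_j<\infty$, then a.s.\ $\sigma_j\notin\cT_j$. This is clear for $j=k$. If $L_{j+1}>0$, it follows from the strong Markov property at $\tau_{j+1}$. If $L_{j+1}=0$, then $\eta_{j+1}<\infty$ by Assumption \ref{ass_lead}, and independent clocks never ring together.

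Put $r_j:=\E[e^{-q\sigma_j}\cE\varphi_j(x+X_{\sigma_j})]$, where terms at infinite times are zero. Then $r_0=0$ and $r_k=\cE\varphi_k(x)$. Let $\bar f_j:=\E f_j'(\cdot+\oM)$ and
\[
Q_j:=e^{-qL_j}\E\big[(\bar f_j+\varphi_{j-1})(\cdot+Y_j)\big],\qquad\text{so that }\rho_j=\E Q_j(\cdot+I_j).
\]
The Wiener--Hopf factorization $X_{e_q}\sim\oM+\uM$ gives $\cR_qf_j'=\cE\bar f_j$. We apply the strong Markov property at $\sigma_{j-1}$ and at $\tau_j$, and then \eqref{WHa} together with $\tau_j\in\cT_j$. This yields
\begin{equation}\label{step1}
a_j+r_{j-1}=\E\big[e^{-q\tau_j}\cE Q_j(x+X_{\tau_j})\big]=\E\int_{\tau_j}^\infty e^{-qt}\rho_j\big(x+H_j[\tau_j,t]\big)\diff t .
\end{equation}
By the first paragraph, we may apply \eqref{WHb} at $\sigma_j$ to obtain
\begin{equation}\label{step2}
r_j=\E\int_{\sigma_j}^\infty e^{-qt}\big(\rho_j1_{(-\infty,b_j)}\big)\big(x+H_j[\sigma_j,t]\big)\diff t .
\end{equation}

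For the schedule \eqref{threshold}, we have $x+H_j[\sigma_j,t]\ge b_j$ when $\sigma_j\le t<\tau_j$, and
\[
x+H_j[\sigma_j,t]=x+H_j[\tau_j,t]<b_j\qquad\text{when }t>\tau_j .
\]
So \eqref{step1} equals \eqref{step2}. Summing over $j$ proves the first claim.

Let $b=b^*$. Then $\rho_j$ is nondecreasing and $\rho_j1_{(-\infty,b_j)}=\rho_j\wedge0$. For any schedule, $H_j[\tau_j,t]\ge H_j[\sigma_j,t]$, and both are finite when $t\ge\tau_j$. Hence $a_j+r_{j-1}\ge r_j$, and summing proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{serial}]
Let $\pi$ have finite cost, and put $\tau_j(\ell):=\inf\{t\ge0:Z^j_t>\ell\}$ for $\ell\ge y_j$. If $\ell\in[y_k,y_{k+1})$, the times $\tau_k(\ell),\dots,\tau_1(\ell)$ form a schedule. We have
\[
f_j(U^j_t)=f_j(y_j+X_t)+\int_{y_j}^\infty f_j'(\ell+X_t)1_{\{Z^j_{t-L_j}>\ell\}}\diff\ell .
\]
By Fubini's theorem, which is justified by \eqref{absbound}, $v_\pi(y)-v_0(y)$ is the integral over $\ell\ge y_1$ of the costs of these schedules at position $\ell$.

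If $b_N<\infty$, the strategy $\pi^b$ satisfies \eqref{Zbound} and has finite cost. By \eqref{serialZ}, its time $\tau_j(\ell)$ is the infimum of those $s\in\cT_j$ for which $\ell+X_s<b_j$ and $Z^{j+1}_{s-L_{j+1}}>\ell$. The last condition defines one of the intervals $[\sigma_j,\infty)$ and $(\sigma_j,\infty)$. The endpoint does not matter: for $\eta_j=\infty$ because $X$ is right-continuous, and otherwise because $\sigma_j\notin\cT_j$. Thus the schedules of $\pi^b$ are those in \eqref{threshold}. Proposition \ref{prop_schedule} gives \eqref{serialv}, and it gives the optimality of $\pi^{b^*}$ once we know that $b^*_N<\infty$.

To see this, let $b=b^*$ and $s_j:=\lim_{x\to\infty}e^{qL_j}\rho_j(x)$. Then $s_1=f_1'(\infty)$ and
\[
s_j=f_j'(\infty)+\kappa_{j-1}e^{-qL_{j-1}}(s_{j-1}\wedge0)\ge f_j'(\infty)+(s_{j-1}\wedge0).
\]
Hence $s_N\ge\min_k\sum_{j\ge k}f_j'(\infty)$, which is positive by \eqref{slopes}.
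\end{proof}

\begin{remark}
In \eqref{recursion}, the increment of $X$ during the wait for clock $j$ is split into its Wiener--Hopf factors. The negative factor $I_j$ enters the barrier of stage $j$, and the positive factor $S_j$ is passed upstream. For $N=1$ and $L_1=0$, reversing the increments between observations and applying \eqref{AIid} to $-X$ shows that $U^b_{e_q}$, started at $b$, has the law of $b+I_1+\oM$. In view of Remark \ref{rem_price}, the equation $\rho_1(b)=0$ is then \eqref{NYeq}.
\end{remark}

\subsection{Long-run average cost}
Let
\[
\Lambda_\pi(y):=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf(U_t)\diff t .
\]
We use the variables and the recursion above with $q=0$, so that $\oM\sim\overline X_\infty$ and $\kappa_j=1$. The next theorem is obtained from Theorem \ref{serial} by letting $q\downarrow0$; see Appendix \ref{app_avg}.

\begin{theorem}\label{average}
Let Assumptions \ref{ass} and \ref{ass_lead} hold, and suppose that $\E X_1<0$ and $\E[\overline X_\infty^{\,p}]<\infty$. For $b\in(-\infty,\infty]^N$ with $b_N<\infty$, put
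\[
W_N:=b_N+D_N,\qquad W_j:=\min\{b_j,W_{j+1}+S_j\}+D_j\quad(j<N).
\]
Then, for every $y\in\D$,
\[
\Lambda_{\pi^b}(y)=\gamma(b):=\sum_{j=1}^N\E f_j(W_j+\oM).
\]
The vector $b^*$ given by \eqref{recursion}--\eqref{serialb} with $q=0$ is of this kind, and $\Lambda_\pi(y)\ge\gamma(b^*)$ for every strategy $\pi$.
\end{theorem}

When $\E X_1<0$, the condition on $\overline X_\infty$ holds, for instance, under the exponential moment assumption of \cite{NY}.

\begin{example}
For continuous review at every stage and the cost \eqref{standard}, the average-optimal barriers are given by \eqref{serialb} with
\begin{align*}
\rho_1(x)&=h_1-\Big(\beta+\sum_jh_j\Big)\p(x+Y_1+\oM<0),\\
\rho_j(x)&=h_j+\E[\rho_{j-1}(x+Y_j)\wedge0],\qquad j\ge2 .
\end{align*}
Without $\oM$, this is the classical recursion \cite{CZ,FZ}, written for the net demand. However many stages there are, returns therefore require just one extra convolution, at the first stage.
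\end{example}

\section{Explicit barriers for identical suppliers}\label{sec_tiers}

We return to the discounted model of Section \ref{sec_problem}. Split $1,\dots,N$ into consecutive blocks, called \emph{tiers}, and let every node be supplied by all the nodes of the next tier. Each node has its own clock, at which that node alone can be raised, at price zero. Nodes in the same tier have the same rate. We assume that
\[
f(y)=\sum_{k=1}^Nf_k(y_{(k)}),
\]
where $y_{(1)}\le\dots\le y_{(N)}$ are the ordered coordinates. An example is \eqref{standard} with equal holding rates within each tier. A single tier describes a product assembled to order from $N$ components.

If $k$ is the $i$-th label in its tier, put $\lambda_k:=i\,\eta_k$. Let $b_1^*,\dots,b_N^*$ be the barriers \eqref{serialb} of the serial network with costs $f_k$, rates $\lambda_k$ and no lead times.

\begin{theorem}\label{tiers}
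Under Assumption \ref{ass}, the following strategy is optimal for the tiered network. When the clock of node $j$ rings, let $z_1\le\dots\le z_{N-1}$ be the other stocks, let $z_N:=\infty$, and move $y_j$ to
\[
y_j\vee\max_{k\text{ in the tier of }j}\min\{b^*_k,z_k\}.
\]
\end{theorem}

\begin{proof}
A set $A\in\A$ consists of a part of one tier and all the later tiers. If $|A|=N-k$, then $F(A,\cdot)=\sum_{j>k}f_j'$. For $k\ge1$, the nodes that can be added to $A$ are the missing nodes in the tier of $k$, and their clocks have total rate $\lambda_k$.

Let $w_k$ be the layer value of $\{k+1,\dots,N\}$ in the serial network. By Lemma \ref{lem_w},
\[
w_k=\cR_q\Big(\sum_{j>k}f_j'+\lambda_k\big[(w_{k-1}-w_k)\wedge0\big]\Big),
\]
where the last term is absent for $k=0$. Hence $(A,x)\mapsto w_{N-|A|}(x)$ solves \eqref{system} for the tiered network. By uniqueness it equals $w$.

Proposition \ref{prop_schedule} gives $w_k=\sum_{j>k}\cE\bar f_j+\cE\varphi_k$. Write $H_t:=H_k[0,t]$ for the observed minimum in the serial network. By Lemma \ref{lem_WH},
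\[
w_{k-1}(x)-w_k(x)=\E\int_0^\infty e^{-qt}\big[\rho_k(x+(H_t\wedge0))-(\rho_k\wedge0)(x+H_t)\big]\diff t .
\]
If $\rho_k(x)\ge0$, the integrand is nonnegative. If $\rho_k(x)<0$, it is nonpositive, and it is negative before the first arrival. Thus $w_{k-1}(x)<w_k(x)$ exactly when $x<b^*_k$.

For the clock of node $j$, the barrier \eqref{bstar} of that node is therefore $\infty$ if $j\in A$. It is $b^*_k$ if $j\notin A$, $A\cup\{j\}\in\A$ and $|A|=N-k$, and it is $-\infty$ otherwise. Sets of the second kind exist exactly for $k$ in the tier of $j$, and the largest value of $y_A$ among them is $z_k$. The result follows from \eqref{Gamma} and Theorem \ref{main}.
\end{proof}

\begin{example}
The dependence of the barriers on $A$ appears already for two identical components. Take one tier with $N=2$, clocks of rate $\lambda$, $X_t=-t$, and the cost \eqref{standard} with $h_1=h_2=h$ and $\lambda\beta>qh$. Then \eqref{recursion} gives
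\[
\rho_1(x)=h-(\beta+2h)e^{-(q+\lambda)x}\quad(x\ge0),\qquad b_1^*=\frac{\log(2+\beta/h)}{q+\lambda},
\]
and, for $0\le x\le b_1^*$,
\[
\rho_2(x)=\frac{q+2\lambda}{q+\lambda}\,\rho_1(x)+(\beta+2h)e^{-(q+2\lambda)x}.
\]
Hence $\rho_2(0)<0<\rho_2(b_1^*)$ and $0<b_2^*<b_1^*$. The target for each component is the stock of the other one, truncated to the interval $[b_2^*,b_1^*]$.
\end{example}

\section{Concluding remarks}\label{sec_conclusion}

The optimality of a constant barrier under Poissonian intervention extends from one stock to acyclic networks driven by a single L\'evy process. For convex costs that are separable on each ranking, the barrier is replaced by a max--min of constants and current stocks. In serial networks, and in tiers of identical suppliers, the constants solve successive scalar equations that generalize \eqref{NYeq}.

Some questions are left open. For unequal parallel suppliers, the barriers are characterized by \eqref{system} and \eqref{bstar}, but we have no closed formula, and their number can grow exponentially with the width of the network. Deterministic lead times have been treated only for serial networks. Fixed costs couple the layers, and separate noises at different nodes change the ranking between interventions, so both lie outside the present method.

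\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem_F}}\label{app_F}
Fix a chamber and its functions $\phi_j$. For any $r>0$, coordinate $j$ can run through $[-r,r]$ within the chamber while the others are held at $\pm r$. Hence $\phi_j$ is convex and $|\phi_j(x)|\le K(1+|x|^p)$, so $\phi_j'\in\cP$. For $z\ge0$ in the chamber, the directional derivative of $f$ at $x\one$ is
\begin{equation}\label{dirder}
f'(x\one;z)=\sum_j\phi_j'(x)z_j .
\end{equation}
In particular, $F(A,x)=\sum_{j\in A}\phi_j'(x)$ whenever $\one_A$ is in the chamber, and $F\in\cP$.

(i) If $A'\subset A$, a chamber containing $\one_A+\one_{A'}$ contains both $\one_A$ and $\one_{A'}$. So $F(A,\cdot)-F(A',\cdot)$ is a sum of nondecreasing functions $\phi_j'$. For arbitrary $A,A'\in\A$, we have $\one_A+\one_{A'}=\one_{A\cup A'}+\one_{A\cap A'}$. By \eqref{dirder} and the subadditivity of directional derivatives of a convex function,
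\[
F(A\cup A',x')+F(A\cap A',x')=f'(x'\one;\one_A+\one_{A'})\le F(A,x')+F(A',x').
\]
For $x'\le x$, these two facts give
\[
F(A\cup A',x')-F(A',x')\le F(A,x')-F(A\cap A',x')\le F(A,x)-F(A\cap A',x),
\]
which is \eqref{submod}.

(ii) It suffices to treat $z=0$, which belongs to every chamber. In a chamber containing $y$, the integrand equals $\sum_j\phi_j'(\ell)(1_{\{\ell<y_j\}}-1_{\{\ell<0\}})$. Its integral is $f(y)-f(0)$. Convexity and coercivity imply $|y|\le K(1+f(y))$. Therefore
\begin{equation}\label{absbound}
\sum_j\Big|\int_0^{y_j}|\phi_j'(\ell)|\diff\ell\Big|\le\sum_j\big(\phi_j(y_j)-\phi_j(0)+2|\phi_j'(0)y_j|\big)\le K(1+f(y)).
\end{equation}

(iii) For $t>0$, part (ii) gives
\[
f(t\one_A)-f(0)=\int_0^tF(A,\ell)\diff\ell,\qquad f(-t\one_{V\setminus A})-f(0)=\int_{-t}^0[F(A,\ell)-F(V,\ell)]\diff\ell .
\]
The first integrand is nondecreasing and the second is nonincreasing. The claim follows from coercivity. \qed

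\subsection{Proof of Lemma \ref{lem_w}}\label{app_w}
The operators $\cR_r$ and $\cM_m$ preserve $\cP$. Write $\|G\|(x):=\max_A|G(A,x)|$. Since $\|\cM_mG-\cM_m\tilde G\|\le\|G-\tilde G\|$, we have
\begin{equation}\label{contract}
\|\cS^nG-\cS^n\tilde G\|(x)\le\E\big[e^{-qT(n)}\|G-\tilde G\|(x+X_{T(n)})\big].
\end{equation}
The sum of the right-hand sides over $n\ge1$ is $\eta\cR_q\|G-\tilde G\|(x)$, which belongs to $\cP$. So $\cS^n0$ converges, with a dominating function in $\cP$, to a fixed point $\hat w$ of $\cS$. By \eqref{contract}, this is the only fixed point in $\cP$.

For $G,h\in\cP$, the equations $G=\cR_qh$ and $G=\cR_{q+\eta}(h+\eta G)$ are equivalent. Indeed, the first implies the second by the resolvent identity, and the second has at most one solution by the estimate just used. Hence \eqref{system} is equivalent to the fixed point equation for $\cS$.

That equation can be written as
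\[
\hat w(A,x)=\E\Big[\int_0^{T(1)}e^{-qt}F(A,x+X_t)\diff t+e^{-qT(1)}\cM_{\mu_1}\hat w(A,x+X_{T(1)})\Big].
\]
Let $\alpha$ be a layer strategy from $A$. Iterating with the strong Markov property shows that $\hat w(A,x)$ is at most the expected cost of $\alpha$ on $[0,T(n)]$ plus
\[
\E\big[e^{-qT(n)}\hat w(\alpha_{T(n)},x+X_{T(n)})\big].
\]
Equality holds if $\alpha$ always selects a minimizer, which can be done measurably because $\A$ is finite. The last expectation tends to zero, being dominated by the general term of a convergent series. Thus $\hat w=w$, and such strategies are optimal. \qed

\subsection{Proof of Lemma \ref{lem_WH}}\label{app_WH}
Both identities are immediate if $\eta_j=\infty$, so let $\eta_j<\infty$. For every L\'evy process and $r>0$, the variable $X_{e_r}$ has the law of the sum of independent copies of $\overline X_{e_r}$ and $\underline X_{e_r}$, and
\[
\E e^{\mathrm i\theta\underline X_{e_r}}=\exp\int_0^\infty\frac{e^{-rt}}t\,\E\big[e^{\mathrm i\theta X_t}-1;X_t<0\big]\diff t ;
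\]
see \cite[Section 45]{Sato}. Put $H:=H_j[0,e_q]\wedge0$. This is the minimum of a random walk $(\Sigma_n)_{n\ge0}$ started at zero, with steps distributed as $X_{e_{q+\eta_j}}$, up to an independent time $\nu$ with $\p(\nu\ge n)=\kappa_j^n$. Spitzer's identity \cite{Spitzer} gives
\begin{align*}
\E e^{\mathrm i\theta H}&=\exp\sum_{n\ge1}\frac{\kappa_j^n}n\,\E\big[e^{\mathrm i\theta\Sigma_n}-1;\Sigma_n<0\big]\\
&=\exp\int_0^\infty\frac{e^{-qt}-e^{-(q+\eta_j)t}}t\,\E\big[e^{\mathrm i\theta X_t}-1;X_t<0\big]\diff t ,
\end{align*}
where the second line follows by summing the gamma densities. We obtain the known factorization \cite{AI,BM}
\begin{equation}\label{AIid}
H+I_j\sim\uM ,
\end{equation}
which proves \eqref{WHa}. Conditioning on the first arrival, the left-hand side of \eqref{WHb} equals $\kappa_jq^{-1}\E\psi(x+S_j+I_j+H)$. Another use of \eqref{AIid} completes the proof. \qed

\subsection{Proof of Theorem \ref{average}}\label{app_avg}
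Construct $\oM$, $S_j$ and $I_j$ for all $q\in[0,1]$ from independent copies of $X$, writing each exponential time as a unit exponential divided by its rate. As $q\downarrow0$, these variables converge a.s.\ to their versions at $q=0$. Those versions dominate them in absolute value and belong to $L^p$. Also $\uM\to-\infty$ in probability. For $r>0$, let
\[
\mathcal B_r:=\{b\in[-r,\infty]^N:b_N\le r\}.
\]

(i) We first prove that, for fixed $y$,
\begin{equation}\label{uniform}
\sup_{b\in\mathcal B_r}|q\,v_b(y)-\gamma(b)|\longrightarrow0\qquad\text{as }q\downarrow0 .
\end{equation}
Take any sequence of pairs $(q,b)$ with $q\downarrow0$ and $b\in\mathcal B_r$. Define
\[
g_j(x):=e^{-qL_j}\E\big[f_j(x+D_j+\oM)+\kappa_{j-1}g_{j-1}\big((x+D_j+S_{j-1})\wedge b_{j-1}\big)\big],
\]
where the second term is absent for $j=1$. By induction, $g_j$ is a primitive of $\rho_j$, and $|g_j(x)|\le K(1+|x|^p)$ uniformly in $q\in[0,1]$ and $b\in\mathcal B_r$. Put
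\[
\Phi_j(x):=\kappa_j\E g_j\big((x+S_j+\uM)\wedge b_j\big),\qquad\Delta_j(x):=\Phi_j(x)-\sum_{k\le j}\E f_k(x+X_{e_q}),
\]
with $\Phi_0=\Delta_0=0$. Then $\Phi_j$ is a primitive of $\E\varphi_j(\cdot+\uM)$, and \eqref{serialv} becomes
\begin{equation}\label{telescope}
q\,v_b(y)=\kappa_Ng_N(b_N)+\sum_{j=1}^N\big(\Delta_{j-1}(y_j)-\Delta_j(y_j)\big).
\end{equation}

Let $\theta_j:=L_j+e_{\eta_j}$ and $\varepsilon_j(x):=\Phi_j(x)-\kappa_j\E g_j(x+S_j+\uM)$. We use $S_j+I_j\sim X_{e_{q+\eta_j}}$, $\oM+\uM\sim X_{e_q}$ and the Markov property at $\theta_j$ to get
\[
\Delta_j(x)=\varepsilon_j(x)+\E\big[e^{-q\theta_j}\Delta_{j-1}(x+X_{\theta_j})\big]-q\sum_{k\le j}\E\int_0^{\theta_j}e^{-qt}f_k(x+X_t)\diff t .
\]
Since $b_j\ge-r$,
\[
|\varepsilon_j(x)|\le K\,\E\big[(1+|x|^p+S_j^p)1_{\{x+S_j+\uM>-r\}}\big]\longrightarrow0 .
\]
Induction and dominated convergence now show that $|\Delta_j(x)|\le K(1+|x|^p)$ and $\Delta_j(x)\to0$.

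Unwinding the definition of $g_N$ gives
\[
\kappa_Ng_N(b_N)=\sum_{k=1}^N\Big(\prod_{j\ge k}\kappa_je^{-qL_j}\Big)\E f_k(W_k+\oM),
\]
with the variables taken at discount rate $q$. The products tend to one. Each $W_k$ is a Lipschitz function of $(S_j,D_j)_j$, uniformly in $b$, and is dominated by a fixed $L^p$ variable when $b\in\mathcal B_r$. By dominated convergence, $\kappa_Ng_N(b_N)-\gamma(b)\to0$. Together with \eqref{telescope}, this proves \eqref{uniform}.

For a nonnegative function $a$, convergence of $q\int_0^\infty e^{-qt}a(t)\diff t$ to a finite limit implies convergence of $T^{-1}\int_0^Ta(t)\diff t$ to the same limit \cite[Section XIII.5]{Feller}. Hence $\Lambda_{\pi^b}(y)=\gamma(b)$.

(ii) Denote by $\rho^q_j$ and $b^q$ the functions and barriers in \eqref{serialb} at discount rate $q\ge0$. The end of the proof of Theorem \ref{serial} applies at $q=0$ and gives $\lim_{x\to\infty}\rho_N^0(x)>0$. Since $\rho\wedge0\le\rho$, \eqref{slopes} gives
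\[
\lim_{x\to-\infty}\rho^0_j(x)\le\sum_{k\le j}f_k'(-\infty)<0 .
\]
By induction in \eqref{recursion} and Fatou's lemma, whenever $x_q\to x$,
\[
\rho^0_j(x-)\le\liminf_{q\downarrow0}\rho^q_j(x_q)\le\limsup_{q\downarrow0}\rho^q_j(x_q)\le\rho^0_j(x).
\]
Consequently there is an $r$ such that $b^q\in\mathcal B_r$ for all small $q\ge0$.

(iii) Let $q=0$, and let $g^*_j$ be the function $g_j$ for the barriers $b^0$. Its derivative $\rho_j^0$ is negative below $b_j^0$ and nonnegative above it. So $g^*_j(x\wedge b^0_j)=\min_{z\le x}g^*_j(z)$. By induction, $g_j\ge g_j^*$ for every $b\in\mathcal B_r$, and hence
\[
\gamma(b)=g_N(b_N)\ge g^*_N(b_N)\ge\gamma(b^0).
\]
Finally, let $\pi$ be any strategy. For nonnegative costs, the upper limit of the time averages is at least that of the Abel means. Theorem \ref{serial}, step (ii) and \eqref{uniform} therefore yield
\[
\Lambda_\pi(y)\ge\limsup_{q\downarrow0}q\,v_\pi(y)\ge\limsup_{q\downarrow0}q\,v_{b^q}(y)=\limsup_{q\downarrow0}\gamma(b^q)\ge\gamma(b^0).
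\]
This completes the proof. \qed

\end{document}
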